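# Tight Mistake Bounds for Online Group-LASSO Learning from Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream of must-link and cannot-link pairs described by $s$ groups of $d$ visual words, we consider learning nonnegative word weights so that the weighted distance falls on the correct side of a threshold $b$. Against weights of group-LASSO norm $U$, the mistake bound of Mallapragada, Jin and Jain has a complexity term of order $U^2\ln s$, as do later group-norm bounds. Winnow-type bounds give $bU\sqrt d\ln(sd)$. We present a linear-time algorithm whose complexity term is $O(U^2+bU\ln s)$ and, simultaneously, $O(bU\sqrt d+bU\ln(sU))$, for $U\ge b\ge1$. The cost of finding the relevant groups is thus added to the cost of learning within them instead of multiplying it. We then determine, up to absolute constants, the minimax number of mistakes that a deterministic learner makes in excess of the comparator's hinge loss. The answer holds jointly in the norm, the threshold, the number and size of the groups, and the loss.

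## 1. Introduction

Image collections grow continuously, and feedback about them often arrives as judgments that two images are, or are not, related. Mallapragada, Jin and Jain [11] use such feedback to learn weights for a visual vocabulary online. Words with a common parent in the vocabulary tree form a group, and a group-LASSO norm favors weights supported on few groups. Their main theorem bounds the number of mistakes by a multiple of the hinge loss of a comparator plus a complexity term.

The learner must find the useful groups and also learn the weights inside them. Existing bounds multiply the costs of these two tasks. In this paper, we show that the costs add. The reason is that weights and squared feature differences are both nonnegative, so a pair whose distance is near the threshold cannot be large on many heavily weighted groups.

Scale the data to unit radius, let $m=sd$, and let $U$ bound the comparator's norm. Put

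$$N=U\min\{U,b\sqrt d\},\qquad n=bU,\qquad \rho=N/m,$$

$$D=\begin{cases}N+n\ln(1+s/n),&\rho\le1,\\[2pt] m\ln\big(1+\min\{\rho,\ b^2\ln(1+\rho)\}\big),&\rho>1.\end{cases}\tag{1}$$

Theorem 1 gives the two bounds in the abstract, with explicit constants, for an algorithm that needs neither $U$ nor a projection. Theorem 2 shows that when the comparator's loss is at most $L$, the optimal deterministic mistake bound is

$$L+\Theta\big(D+\sqrt{LD}\big).$$

This holds for all $L\ge0$, $m\ge8$, $b\ge2$ and $8b\le U\le e^m$.

## 2. Related work

Theorem 1 of [11] states

$$M\le\frac1{1-\epsilon}\left(\frac{(1+R^2/\mu)X_\infty^2(\|u\|^2+\mu\ln s)}{2\epsilon}+\sum_t\ell_t(u)\right).\tag{2}$$

Here $R$ is the radius of the feasible set, $\mu$ is a smoothing parameter, and $X_\infty$ is the data radius, which we read as a bound on the loss gradients. Covering all comparators of norm $U$ requires $R\ge U$. The numerator is then at least $X_\infty^2U^2\ln s$ for every $\mu$. The norm defining $X_\infty$ is left unspecified. We use the dual mixed norm, which is at most the Euclidean norm and can be smaller by a factor $\sqrt s$. With the Euclidean radius, the Perceptron already avoids $\ln s$.

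*Group-norm methods* also use the dual radius. The analysis of Kakade, Shalev-Shwartz and Tewari [7] and the multi-kernel algorithm OM-2 [5] have complexity term $O(U^2\ln s)$. An additive $\ln s$ is available when the comparator uses just one group [6].

*Low-threshold methods* exploit nonnegativity under the $L_1$ norm. Littlestone [10] obtained the complexity term $O(b\|u\|_1\ln m)$ for separable binary data. Sabato et al. [13] extended it to the hinge loss and proved lower bounds that match up to logarithms. For groups of size $d$, this gives $O(bU\sqrt d\ln m)$. The better of the two families of bounds is therefore of order at least $N\ln s$.

Several of our tools are borrowed. We use potential-based descent [2], a soft-max over groups as in [11], and a curvature condition modeled on the local-norm analysis in [13]. Adding two potentials to obtain the better of two bounds is akin to Cutkosky's addition of iterates [3]. Our minimax upper bound aggregates over a net, as Gerchinovitz and Yu [4] do for $L_1$ regression. Bullins et al. [1] use covers by smaller balls, and binary search within a shattered cube, to estimate sequential dimensions of $L_p$ balls up to logarithms. Our lower bound also draws on Kashin's theorem [8], cubes in sign polytopes [12], and the orthogonal move of vector balancing games [14].

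## 3. Problem formulation

The $m$ words are partitioned into $s$ groups of sizes $d_g\le d$. We write $u^g$ for the part of a vector $u$ in group $g$, and $\|u\|_{1,2}=\sum_g\|u^g\|_2$.

In round $t$ the learner sees nonnegative vectors $x_t,x_t'$. Let $z_{t,j}=(x_{t,j}-x'_{t,j})^2$, so that the squared distance under weights $w\in\mathbb R_+^m$ is $\langle w,z_t\rangle$. The learner predicts a label and then sees $y_t$, which is $+1$ for must-link and $-1$ for cannot-link. For a fixed threshold $b>0$, the loss is that of [11]:

$$\ell_t(w)=\max\{0,\ 1-y_t(b-\langle w,z_t\rangle)\}.$$

A bound $X\ge\max_{t,g}\|z_t^g\|_2$ is given. Dividing instances by $X$ and multiplying weights by $X$ preserves all losses. We therefore take $X=1$, and norms of comparators should be multiplied by $X$ to recover the original units. The instance space is the convex set

$$\mathcal Z=\{z\in\mathbb R_+^m:\ \|z^g\|_2\le1\text{ for all }g\}.$$

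Each $z\in\mathcal Z$ comes from a pair, for example $x=\sqrt z$ and $x'=0$.

## 4. Online algorithm without projections

Section 4.1 describes the algorithm, and Section 4.2 proves its mistake bound.

### 4.1. Algorithm

Fix $\beta>0$ and group masses $\pi_1,\dots,\pi_s>0$ with sum $\nu$. Let $\phi(x)=2e^x$ for $x\le0$ and $\phi(x)=1+(1+x)^2$ for $x\ge0$. This function is twice continuously differentiable and satisfies

$$0<\phi''\le\phi',\qquad(\phi')^2\le4\phi,\qquad\phi(x)\ge x_+^2,\tag{3}$$

where $x_+=\max\{x,0\}$. For $\theta\in\mathbb R^m$ define

$$h_g=\sqrt{4+\|\theta_+^g\|_2^2},\qquad f_g=\Big(\sum_{j\in g}\phi(\theta_j/2)\Big)^{1/2},\qquad G=\ln\sum_g\frac{\pi_g}{\nu}e^{h_g-2}\ \ge0.$$

The potential is $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1=\frac\beta2G^2,\qquad\Psi_2=\sum_g\pi_ge^{f_g-\sqrt{2d_g}}.$$

Both parts are nonnegative, and $\Psi(0)=\nu$.

The algorithm takes $\epsilon\in(0,1)$, sets $\pi_g=1/s$ and $\lambda=2\epsilon/(b+\beta+1)$, and starts from $\theta=0$. Other masses will be used in Section 5. Each round has four steps.

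**Step 1.** Compute the group weights $q_g=(\pi_g/\nu)e^{h_g-2-G}$, which sum to one.

**Step 2.** Set $w_t=\nabla\Psi(\theta)$. For a word $j$ in group $g$,

$$w_{t,j}=\beta Gq_g\frac{(\theta_j)_+}{h_g}+\pi_ge^{f_g-\sqrt{2d_g}}\,\frac{\phi'(\theta_j/2)}{4f_g}\ \ge0.$$

**Step 3.** Predict must-link if $\langle w_t,z_t\rangle\le b$, and cannot-link otherwise.

**Step 4.** If $y_t(b-\langle w_t,z_t\rangle)\le0$, count a mistake and set $\theta\leftarrow\theta-\lambda y_tz_t$.

### 4.2. Theoretical analysis

The first lemma bounds the curvature of $\Psi$ by the predicted distance plus $\beta$. Neither $s$ nor the size of the weights enters.

**Lemma 1.** *Let $\theta\in\mathbb R^m$, $z\in\mathcal Z$ and $a=\langle\nabla\Psi(\theta),z\rangle$. For every real $r$,*

$$\Psi(\theta+rz)-\Psi(\theta)\le a(e^r-1)+\beta(e^r-1-r).$$

*Proof.* Primes on $h_g,f_g,G$ and the potentials denote derivatives along the line $\theta+rz$. The first derivatives are continuous, and the second derivatives exist at all but finitely many $r$. We show that $\Psi''\le\Psi'+\beta$, writing $\theta$ for the current point of the line.

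We have $h_g'=\langle\theta_+^g,z^g\rangle/h_g\in[0,1]$ and $h_g''\le1/h_g$. Hence $G'=\sum_gq_gh_g'\in[0,1]$, and

$$G''=\sum_gq_g\big((h_g')^2+h_g''\big)-(G')^2\le G'-(G')^2+\sum_g\frac{q_g}{h_g}.$$

The function $v/\ln v$ is concave for $v\ge e^2$. Jensen's inequality at the points $e^{h_g}$ gives

$$\sum_g\frac{q_g}{h_g}=e^{-G-2}\sum_g\frac{\pi_g}\nu\frac{e^{h_g}}{h_g}\le\frac1{G+2}.$$

Since $(1-G)_+\le2/(G+2)$ for $G\ge0$,

$$\frac{\Psi_1''}\beta=(G')^2+GG''\le GG'+(1-G)(G')^2+\frac G{G+2}\le GG'+1.$$

That is, $\Psi_1''\le\Psi_1'+\beta$.

For the second part, Eq (3), the Cauchy–Schwarz inequality and $z_j^2\le z_j$ give

$$f_g'=\frac{\sum_{j\in g}\phi'(\theta_j/2)z_j}{4f_g}\in[0,\tfrac12],\qquad f_g''\le\frac{\sum_{j\in g}\phi''(\theta_j/2)z_j^2}{8f_g}\le\frac{f_g'}2.$$

Thus $f_g''+(f_g')^2\le f_g'$, and so $\Psi_2''\le\Psi_2'$.

It follows that $e^{-r}(\Psi'+\beta)$ is nonincreasing in $r$. Therefore $\Psi'\le(a+\beta)e^r-\beta$ for $r\ge0$, with the reverse inequality for $r\le0$. Integrating from $0$ to $r$ proves the lemma. □

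The next lemma bounds the convex conjugate of $\Psi$. For $u\in\mathbb R_+^m$ write $A=\|u\|_{1,2}$ and $E=\sum_g\|u^g\|_2\ln(\|u^g\|_2/\pi_g)$. Terms with a zero coefficient are taken to be zero. Define

$$\Gamma_\pi(u)=\nu+\min\Big\{\frac{A^2}{2\beta}+2A+E+A\ln\frac\nu A,\ \ 2\sqrt{2d}\,A+2E\Big\}.\tag{4}$$

**Lemma 2.** *For all $\theta\in\mathbb R^m$ and $u\in\mathbb R_+^m$, we have $\langle u,\theta\rangle\le\Psi(\theta)-\Psi(0)+\Gamma_\pi(u)$.*

*Proof.* The case $u=0$ follows from $\Psi\ge0$. Otherwise put $A_g=\|u^g\|_2$ and sum over the groups with $A_g>0$. By concavity of the logarithm,

$$\sum_g\frac{A_g}A\ln\frac{(\pi_g/\nu)e^{h_g-2}}{A_g/A}\le G.$$

Hence $\langle u,\theta\rangle\le\sum_gA_gh_g\le AG+2A+E+A\ln(\nu/A)$. Since $AG\le\Psi_1+A^2/(2\beta)$, the first bound follows.

For the second, Eq (3) gives $\langle u^g,\theta^g\rangle\le2A_gf_g$. Apply the inequality $xv\le\pi_ge^v+x\ln(x/(e\pi_g))$ with $x=2A_g$ and $v=f_g-\sqrt{2d_g}$. Summing over $g$ gives $\langle u,\theta\rangle\le\Psi_2+2\sqrt{2d}\,A+2E$. □

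**Theorem 1.** *For every sequence of constraints and every $u\in\mathbb R_+^m$, with $A=\|u\|_{1,2}$, the number of mistakes of the algorithm satisfies*

$$M\le\frac1{1-\epsilon}\left(\frac{b+\beta+1}{2\epsilon}\,\Gamma+\sum_t\ell_t(u)\right),$$

*where*

$$\Gamma=1+A\min\Big\{\frac A{2\beta}+2+\ln s,\ \ 2\sqrt{2d}+2\ln(sA)\Big\}.$$

*Proof.* With $\pi_g=1/s$ we have $\nu=1$ and $E\le A\ln(sA)$, so $\Gamma_\pi(u)\le\Gamma$.

On a mistake, put $r_t=-\lambda y_t$ and $a=\langle w_t,z_t\rangle$. If $r_t>0$ then $a\le b$, and if $r_t<0$ then $a\ge b$. In both cases $a(e^{r_t}-1)\le b(e^{r_t}-1)$. By Lemma 1, and since $\lambda<3$, the potential increases by at most

$$br_t+(b+\beta)(e^{r_t}-1-r_t)\le br_t+\frac{(b+\beta)\lambda^2}{2(1-\lambda/3)}\le br_t+\epsilon\lambda.$$

Sum over the mistakes and apply Lemma 2 to the final vector $\theta=\sum r_tz_t$. This gives

$$\lambda\sum_{\text{mistakes}}y_t(b-\langle u,z_t\rangle)\le\Gamma+\epsilon\lambda M.$$

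Each summand is at least $1-\ell_t(u)$. Hence $(1-\epsilon)M\le\Gamma/\lambda+\sum_t\ell_t(u)$. □

### 4.3. Implementation details

A round takes $O(m)$ operations and $O(m)$ memory. The choice $\beta=b+1$ requires no knowledge of $u$ and gives

$$M\le\frac1{1-\epsilon}\left(\frac{A^2+2(b+1)(1+2A+A\ln s)}{2\epsilon}+\sum_t\ell_t(u)\right).$$

Compared with Eq (2), the coefficient of $\ln s$ is linear in the norm instead of quadratic. The same run also satisfies the second bound in Theorem 1.

Suppose that $u$ has zero loss and $A$ is known. Put $W=1+2A+A\ln s$, $\epsilon=1/2$ and $\beta=A\sqrt{(b+1)/(2W)}$. Then

$$M\le\big(A+\sqrt{2(b+1)W}\big)^2.$$

When $(b+1)\ln(2s)=o(A)$, this is $(1+o(1))A^2$. It then matches the classical Perceptron bound for a single group, including the constant.

## 5. Minimax analysis and results

In this section all groups have size $d$, and $U\ge b\ge1$, so that $n\le N$. Let

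$$\Omega=\{u\in\mathbb R_+^m:\|u\|_{1,2}\le U\}.$$

Let $M^*(L)$ be the smallest mistake bound that a deterministic learner can guarantee on all finite sequences in $\mathcal Z\times\{\pm1\}$ on which some $u\in\Omega$ has total loss at most $L$. The learner knows all parameters and may use any prediction rule. Constants in asymptotic notation and in $\gtrsim$ are absolute.

### 5.1. Upper bound

We run many copies of the update with $\beta=b$ and let them vote. Write $\odot$ for the coordinatewise product. An *expert* is a triple $(\pi,o,\omega)$ of group masses, an offset $o\in\mathbb R_+^m$ and a scaling $\omega\in\mathbb R_+^m$ such that

$$z\in\mathcal Z,\ \langle o,z\rangle\le2b\quad\Longrightarrow\quad\omega\odot z\in\mathcal Z.\tag{5}$$

The expert *represents $u$ at cost $\Gamma$* if $u=o+\omega\odot v$ for some $v\ge0$ with $\Gamma_\pi(v)\le\Gamma$.

**Lemma 3.** *Suppose every $u\in\Omega$ is represented at cost $\Gamma>0$ by a member of a finite family $\mathcal F$ of experts. With $\Delta=b\Gamma+\ln|\mathcal F|$,*

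$$M^*(L)\le L+6\sqrt{L\Delta}+36\Delta.$$

*Proof.* Let $K$ be the least positive integer with $K>L+6\sqrt{K\Delta}$. Put $\lambda=\sqrt{\Gamma/(bK)}\le1$ and $\eta=\sqrt{\Delta/K}$.

Each expert starts with voting weight one and its own vector $\theta=0$. In round $t$ it computes $\tilde z_t=\omega\odot z_t$ and $a_t=\langle\nabla\Psi(\theta),\tilde z_t\rangle\ge0$. Its vote is $b-\langle o,z_t\rangle-a_t$, clipped to $[-1,1]$. The learner predicts the sign of the weighted average vote.

Let $\gamma_t=y_t(b-\langle o,z_t\rangle-a_t)$, and let $\bar\gamma_t$ be its clipped value. The state changes only when the learner errs. Each voting weight is then multiplied by $e^{\eta\bar\gamma_t}$. In addition, each expert with $\gamma_t<1$ and $\langle o,z_t\rangle\le2b$ sets $\theta\leftarrow\theta-\lambda y_t\tilde z_t$.

Suppose the learner makes $K$ mistakes, and restrict all sums to the first $K$ of them. Fix $u\in\Omega$ with loss at most $L$, and an expert representing it. On a mistake, the weighted mean of $\bar\gamma_t$ over the experts is nonpositive. By Hoeffding's lemma, the total voting weight grows by a factor of at most $e^{\eta^2/2}$. The chosen expert therefore satisfies

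$$\sum\bar\gamma_t\le\frac{\ln|\mathcal F|}\eta+\frac{\eta K}2\le\frac32\sqrt{K\Delta}.\tag{6}$$

When this expert updates, $\bar\gamma_t\ge\gamma_t$ and $a_t\le b+|\gamma_t|\le b+1+(\bar\gamma_t-\gamma_t)$. Lemma 1 applies by Eq (5). Since $e^r-1-r\le r^2$ for $|r|\le1$, the potential increases by at most

$$-\lambda y_ta_t+3b\lambda^2+\lambda(\bar\gamma_t-\gamma_t).$$

Also,

$$y_t(a_t-\langle v,\tilde z_t\rangle)=y_t(b-\langle u,z_t\rangle)-\gamma_t\ge1-\ell_t(u)-\gamma_t.$$

Summing over the updates and applying Lemma 2 to $v$ gives

$$\sum_{\text{updates}}\big(1-\ell_t(u)-\bar\gamma_t\big)\le\frac\Gamma\lambda+3b\lambda K\le4\sqrt{K\Delta}.$$

On the remaining mistakes the summand is nonpositive. This is clear if $\gamma_t\ge1$. Otherwise $\langle o,z_t\rangle>2b$ and $\gamma_t<1$, which force $y_t=+1$ and $\ell_t(u)\ge1+b\ge2$.

Together with Eq (6), this gives $K\le L+6\sqrt{K\Delta}$, a contradiction. So at most $K-1$ mistakes occur. By minimality, $K-1\le L+6\sqrt{(K-1)\Delta}$. Hence $\sqrt{K-1}\le\sqrt L+6\sqrt\Delta$, and the claim follows. □

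**Lemma 4.** *There is a family as in Lemma 3 with $\Delta=O(D)$.*

*Proof.* We use two facts. First, suppose $\|v\|_{1,2}\le U_0$, $\nu\le2U_0$, and $\|v^g\|_2\le e^\kappa\pi_g$ for all $g$, where $\kappa\ge0$. In Eq (4) we then have $E\le\kappa U_0$ and $A\ln(\nu/A)\le\nu/e\le U_0$. Thus

$$b\,\Gamma_\pi(v)\le3U_0\min\{U_0,b\sqrt d\}+bU_0(5+2\kappa).\tag{7}$$

Second, there are $\binom{p+\lfloor I\rfloor}p$ nonnegative integer vectors of length $p$ with sum at most $I$. The logarithm of this number is at most both $p\ln(e+eI/p)$ and $I\ln(e+ep/I)$.

*Case $\rho\le1$.* Take $o=0$, $\omega=(1,\dots,1)$ and $\pi_g=U/s+i_g/b$, over all nonnegative integers $i_g$ with $\sum_gi_g\le n$. Then $\nu\le2U$ and $\ln|\mathcal F|\le n\ln(e+es/n)$.

Given $u\in\Omega$, choose $i_g=\lfloor b\|u^g\|_2\rfloor$. The ratio $\|u^g\|_2/\pi_g$ is at most $2$ if $i_g\ge1$, and at most $s/n$ if $i_g=0$. Eq (7) with $U_0=U$ and $\kappa=\ln(2+s/n)$ gives $\Delta=O(D)$.

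*Case $\rho>1$.* Put $U_0=U/\rho$, $\pi_g=U_0/s$ and

$$\tau=\frac{U_0}{s\sqrt d}=\max\Big\{\frac{\sqrt d}U,\frac1b\Big\}.$$

Since $U^2\ge N>d$, we have $1/b\le\tau\le1$. By Eq (7) with $\kappa=0$, every $v\in[0,\tau]^m$ has $b\Gamma_\pi(v)\le8N/\rho=8m$.

For nonnegative integers $i_1,\dots,i_m$, define

$$o_j=2b\Big[\Big(1+\frac\tau{4b}\Big)^{i_j}-1\Big],\qquad\omega_j=\frac12+\frac{o_j}{4b}.$$

Eq (5) holds because $\|o\odot z\|_2\le\langle o,z\rangle$. Increasing $i_j$ by one increases $o_j$ by exactly $\tau\omega_j$. Rounding $u\in\Omega$ down to this grid therefore gives $u=o+\omega\odot v$ with $v\in[0,\tau]^m$.

The resulting indices satisfy $i_j\le(5b/\tau)\ln(1+u_j/(2b))$. The mean of the $u_j$ is at most $\sqrt d\,U/m=\rho\tau$. By Jensen's inequality,

$$\sum_ji_j\le\frac{5bm}\tau\ln\Big(1+\frac{\rho\tau}{2b}\Big)\le5m\min\{\rho,\ b^2\ln(1+\rho)\}.$$

Let $\mathcal F$ consist of the experts whose indices obey this bound. Then $\ln|\mathcal F|=O(D)$. As $m=O(D)$, the lemma follows. □

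### 5.2. Lower bound

Let $\mathcal W\subseteq\Omega$. A *stage of width $V$* is a list of instances $z_1^\pm,\dots,z_V^\pm\in\mathcal Z$. For $\xi\in\{\pm1\}^V$, let $\mathcal W_\xi$ be the set of $u\in\mathcal W$ for which there is $\delta\in\mathbb R^V$ with

$$\langle u,z_i^\pm\rangle=b\pm\delta_i\quad\text{and}\quad1\le\xi_i\delta_i\le2\qquad(i=1,\dots,V).$$

Every nonempty set has *depth* $0$. A set $\mathcal W$ has depth $k+1$ if, for some stage of width two, all four sets $\mathcal W_\xi$ have depth $k$. Depth is inherited by supersets. Hence, if all sets $\mathcal W_\xi$ of a stage of width $V$ have depth $k$, then $\mathcal W$ has depth $k+\lfloor V/2\rfloor$.

**Lemma 5.** *If $\Omega$ has depth $k\ge2$, then $M^*(L)\ge L+(k+\sqrt{kL})/12$.*

*Proof.* The adversary always gives the label opposite to the prediction. At any level it can present $z_1^+,z_2^+$ and pass to the set $\mathcal W_\xi$ with $\xi_i=-y_i$. This forces two mistakes at no loss. So $M^*(L)\ge2k$, which suffices if $L\le k$.

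Let $L>k$ and $T=\lfloor L+\sqrt{kL}/6\rfloor\ge k$. Divide $T$ rounds among the first $k-1$ levels, giving each at least $T/(2(k-1))$ rounds.

At a level with $T'$ rounds, start from $S=0\in\mathbb R^2$. In each round choose $a\perp S$ with $\|a\|_2^2=1/8$, and present the convex combination

$$z=\sum_{i=1}^2\Big[\Big(\frac14+\frac{a_i}2\Big)z_i^++\Big(\frac14-\frac{a_i}2\Big)z_i^-\Big].$$

After giving the label $y$, set $S\leftarrow S-ya$. At the end of the level, $\|S\|_2^2=T'/8$. Pass to $\mathcal W_\xi$, where $\xi_iS_i=|S_i|$.

Every $u\in\mathcal W_\xi$ has $\langle u,z\rangle=b+\langle a,\delta\rangle$ with $|\langle a,\delta\rangle|\le1$. Its loss in the round is thus $1+y\langle a,\delta\rangle$. Its loss on the level is $T'-\langle S,\delta\rangle\le T'-\sqrt{T'/8}$.

Use the last level to force two mistakes at no loss. A surviving comparator has total loss at most

$$T-\tfrac14\sqrt{(k-1)T}\le T-\tfrac16\sqrt{kT}\le L.$$

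The last inequality is trivial if $T<L$, and otherwise follows from the choice of $T$. The learner has made $T+2\ge L+\sqrt{kL}/6$ mistakes, and $\sqrt{kL}\ge k$. □

To build stages, we need a standard form of Kashin's theorem [8]. We include its short proof.

**Lemma 6.** *For each integer $J\ge1$ there are an integer $p\ge J/200$ and a matrix $Q\in\{\pm1\}^{p\times J}$ such that every $\xi\in\{\pm1\}^p$ equals $Qv$ for some $v$ with $\|v\|_\infty\le J^{-1/2}$.*

*Proof.* If $J<100$, take a single row of ones. Otherwise let $p=\lfloor J/100\rfloor$, and draw the columns $Q_j$ independently and uniformly. Khintchine's inequality [15] states that $\mathbb E|\langle Q_1,a\rangle|\ge1/\sqrt2$ for unit vectors $a$. With independent random signs $\sigma_j$, the symmetrization and contraction inequalities [9] give

$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|\langle Q_1,a\rangle|-\frac1J\sum_j|\langle Q_j,a\rangle|\Big)\le\frac2J\,\mathbb E\Big\|\sum_j\sigma_jQ_j\Big\|_2\le2\sqrt{\frac pJ}\le\frac15.$$

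So some $Q$ has $\|Q^\top a\|_1\ge J/2$ for all unit $a$. The left side is the support function of $Q[-1,1]^J$, so this set contains the Euclidean ball of radius $J/2$. We may therefore take $\|v\|_\infty\le2\sqrt p/J\le J^{-1/2}$. □

A *cube of dimension $V$* is a stage such that, for every $\xi\in\{\pm1\}^V$, some $u\in\Omega$ has $\langle u,z_i^\pm\rangle=b\pm\xi_i$ for all $i$. A cube gives $\Omega$ depth $\lfloor V/2\rfloor$.

**Lemma 7.** *Let $b\ge1$, $U\ge4b$ and $m\ge4$. There is a cube whose dimension $V$ satisfies*

$$V\ge\min\{\lfloor U/(2b)\rfloor,\lfloor m/2\rfloor\},\qquad V\gtrsim\min\{N,m\},\qquad V\gtrsim n\ln(1+s/n).$$

*Proof.* Take positive integers $J\le b^2$ and $l$, a scale $\zeta\in(0,1]$, and $Q$ from Lemma 6. A *block* consists of $J2^l$ words, indexed by $(j,\sigma)$ with $j\le J$ and $\sigma\in\{\pm1\}^l$. For $i\le p$ and $h\le l$, define instances supported on the block by

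$$z_{ih}^\pm(j,\sigma)=\frac\zeta2(1\pm Q_{ij}\sigma_h).$$

Given $\xi\in\{\pm1\}^{p\times l}$, apply Lemma 6 to each column to write $\xi=Qv$ with $|v_{jh}|\le J^{-1/2}\le b/J$. Let $P_j$ be the product distribution on $\{\pm1\}^l$ with means $Jv_{jh}/b$. Set $u(j,\sigma)=2bP_j(\sigma)/(\zeta J)$. Then

$$\langle u,z_{ih}^\pm\rangle=b\pm\xi_{ih},\qquad\|u\|_1=\frac{2b}\zeta,\qquad\|u\|_2^2\le\frac{4b^2}{\zeta^2J}.$$

Thus $B$ disjoint blocks give a cube of dimension $Bpl\ge\max\{B,BJl/200\}$, provided that the instances lie in $\mathcal Z$ and the combined weights lie in $\Omega$. We make three choices and keep the largest cube.

(i) Take $J=l=\zeta=1$ and $B=\min\{\lfloor U/(2b)\rfloor,\lfloor m/2\rfloor\}$. Each instance is a coordinate vector, and $\|u\|_{1,2}\le2bB\le U$.

(ii) Let $P=\min\{N,m\}/32$. If $P<1$, choice (i) suffices. Otherwise take $l=1$, $J=\lfloor\min\{P,b^2\}\rfloor$ and $B=\lfloor P/J\rfloor$, so that $P/2\le BJ\le P$.

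Deal the $2BJ$ words, block after block, cyclically into $r=\lceil2BJ/d\rceil\le s$ groups. A group receives at most $d$ words, and at most $\lceil2J/r\rceil$ from any one block. So $\zeta^{-2}=\lceil2J/r\rceil$ puts the instances in $\mathcal Z$. Moreover,

$$\|u\|_{1,2}^2\le r\|u\|_2^2\le\frac{4b^2B}J(2J+r-1)\le8b^2B\Big(1+\frac Bd\Big).$$

If $P<b^2$, then $B=1$ and this is at most $16b^2\le U^2$. If $P\ge b^2$, then $B\le2P/b^2$ and it is at most $16P+32P^2/(b^2d)\le U^2/2+U^2/32$.

(iii) If $s<n$, then $n\ln(1+s/n)\le s\le\min\{N,m\}$, and choice (ii) suffices. Otherwise take $\zeta=1$, $J=\lfloor b^2\rfloor$, $B=\lfloor U/(2b)\rfloor$ and $l=\lfloor\log_2(2s/n)\rfloor$. Then $n/8\le BJ\le n/2$ and $BJ2^l\le s$. Put each word in a different group. The instances lie in $\mathcal Z$, we have $\|u\|_{1,2}=2bB\le U$, and $l\gtrsim\ln(1+s/n)$. □

When $\rho>1$, one cube is not enough, and we reuse the words at several scales.

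**Lemma 8.** *If $m\ge8$, $b\ge2$ and $8b\le U\le e^m$, then $\Omega$ has a depth $k\ge2$ with $k\gtrsim D$.*

*Proof.* Lemma 7 gives a depth of at least two, and settles the case $\rho\le1$. Let $\rho>1$. The same lemma then gives a depth $\gtrsim m$.

*Nested intervals.* Put $R=\min\{b,\sqrt\rho\}$. Apply Lemma 7 with threshold $b/R$ and radius $U/(2R)$. The corresponding value of $N$ is at least $m/4$, so the cube has dimension $V\ge2$ with $V\gtrsim m$. Multiply its weight vectors by $2R$ and take convex combinations. For every $x\in[-R,R]^V$, this yields $u\in\Omega$ with $\langle u,z_i^\pm\rangle=2(b\pm x_i)$.

Suppose each $x_i$ is free to range over an interval $[c_i-w,c_i+w]\subseteq[-R,R]$, with $w\ge4$. For $\sigma=\pm1$, define $\alpha_\pm$ by

$$\alpha_+-\alpha_-=\frac\sigma w,\qquad\alpha_++\alpha_-=\frac12-\frac{\sigma c_i}{wb}.$$

The sum lies in $[1/4,3/4]$, and the difference is at most $1/4$ in absolute value. So $\alpha_+z_i^++\alpha_-z_i^-\in\mathcal Z$. Its inner product with $u$ is $b+2\sigma(x_i-c_i)/w$.

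These instances form a stage of width $V$. After the outcome $\xi$, each $x_i$ is still free in $c_i+\xi_i[w/2,w]$, an interval of half-width $w/4$. Starting from $w=R$, we obtain $\lfloor\log_4R\rfloor$ stages. Combined with the depth $\gtrsim m$, this gives a depth $\gtrsim m\ln(1+R)$.

If $\rho\le b^4$, then $R\ge\rho^{1/4}$ and we are done. If $\rho>b^4$, then $R=b$ and

$$D\le2m\ln(1+b)+m\ln(1+\ln(1+\rho)).$$

It remains to match the last term. We may assume $\log_8\sqrt\rho\ge4$, since otherwise that term is $O(m)$.

*Geometric weights.* Let $H=2^l$ be the largest power of two not exceeding $\log_8\sqrt\rho$. Then $l\ge2$. Also $H\le m/2$, because $\rho\le U^2\le e^{2m}$.

Form $\lfloor m/(2H)\rfloor$ disjoint sets of $2H$ words. In each set, the comparator places the weights

$$\alpha_i=2b\sqrt{2H}\,4^{H-i},\qquad i=1,\dots,H,$$

on distinct words. All other weights are zero. Every placement lies in $\Omega$, since

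$$\alpha_1\le b\,8^H\le b\sqrt\rho\le\rho/b\le U/(s\sqrt d).$$

Treat the sets one at a time. Suppose the positions of $\alpha_1,\dots,\alpha_{i-1}$ in the current set are fixed, and let $\Sigma=\alpha_i+\dots+\alpha_H$. Label $H$ of its unoccupied words with the distinct vectors $\sigma\in\{\pm1\}^l$, and its other unoccupied words with $\sigma=0$. For $h\le l$, let $z_h^\pm$ equal $(b\pm2\sigma_h)/\Sigma$ on the unoccupied words of the set, and zero elsewhere. The entries lie in $[0,1/\sqrt{2H}]$, so $z_h^\pm\in\mathcal Z$.

For every completion of the placement, $\langle u,z_h^\pm\rangle=b\pm\delta_h$ with $|\delta_h|\le2$. If $\alpha_i$ is placed on the word labeled $\xi$, then $\xi_h\delta_h\ge1$, because $\alpha_i\ge3\Sigma/4$. Each weight therefore supplies a stage of width $l$. The total depth is

$$\lfloor m/(2H)\rfloor\,H\,\lfloor l/2\rfloor\ge ml/12\gtrsim m\ln(1+\ln(1+\rho)).\qquad\square$$

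### 5.3. Results and discussion

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $s,d$ with $m=sd\ge8$, all $b\ge2$, all $8b\le U\le e^m$ and all $L\ge0$,*

$$c\big(D+\sqrt{LD}\big)\le M^*(L)-L\le C\big(D+\sqrt{LD}\big),$$

*where $D$ is given by Eq (1). The upper bound holds whenever $U\ge b\ge1$.*

*Proof.* Lemmas 3 and 4 give the upper bound. Lemmas 5 and 8 give the lower bound. □

Table 1 compares the complexity terms for $\rho\le1$, the regime of large vocabularies.

| Method | Order of the complexity term |
|---|---|
| Group-norm methods [5, 7, 11] | $U^2\ln s$ |
| Low-threshold methods [10, 13] | $bU\sqrt d\,\ln(sd)$ |
| Theorem 1 (linear time) | $\min\{U^2,bU\sqrt d\}+bU\ln s$ |
| Theorem 2 (optimal) | $\min\{U^2,bU\sqrt d\}+bU\ln(1+s/(bU))$ |

Table 1. Complexity terms for $s\ge2$ and $\rho\le1$, under the assumptions of Theorem 2.

The third row uses $\beta=b+1$. If $U\le b\sqrt d$, it follows from the first bound in Theorem 1. Otherwise $\rho\le1$ implies $U\le s\sqrt d$. Then $\ln(sU)\le2\ln s+\sqrt d$, and the second bound applies.

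Whenever $\min\{U/b,\sqrt d\}\ge\ln s$, the third row improves on both earlier rows by a factor of order at least $\ln s$. Moreover, the third row is $O(D)$ if $s\ge n^2$ or $N\ge n\ln n$. In those cases the linear-time algorithm with $\epsilon=\min\{1/2,\sqrt{D/L}\}$ attains the optimal excess up to a constant.

The threshold is essential to this gain. For $b=U/8$ and $s\ge U^4$, Theorem 2 gives $D=\Theta(U^2\ln s)$, so no bound that ignores $b$ can remove the product. For singleton groups and $bU\le m$, it gives $D=\Theta(bU\ln(1+m/(bU)))$. This determines the logarithmic factor in the online low-threshold problem of [10, 13].

## 6. Summary and conclusions

A potential whose curvature is controlled by the predicted distance separates the cost of selecting groups from the cost of learning within them. It yields a linear-time algorithm that maintains nonnegative word weights and improves the earlier mistake bounds. A vote over copies of the same update attains the deterministic minimax excess up to absolute constants.

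The voting learner uses exponentially many copies and does not predict with a single weight vector. We have proved the linear-time algorithm optimal only in the ranges given in Section 5.3. Like the theorem of [11], our results bound mistakes and do not bound the number of words with nonzero weight.

## References

[1] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[3] A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

[4] S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. In *ALT*, 2011.

[5] L. Jie, F. Orabona, M. Fornoni, B. Caputo, and N. Cesa-Bianchi. OM-2: An online multi-class multi-kernel learning algorithm. In *CVPR Workshops*, 2010.

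[6] R. Jin, S. C. H. Hoi, and T. Yang. Online multiple kernel learning: Algorithms and mistake bounds. In *ALT*, 2010.

[7] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[8] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41, 1977.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[11] P. K. Mallapragada, R. Jin, and A. K. Jain. Online visual vocabulary pruning using pairwise constraints. In *CVPR*, 2010.

[12] S. Mendelson, A. Pajor, and M. Rudelson. The geometry of random $\{-1,1\}$-polytopes. *Discrete Comput. Geom.*, 34, 2005.

[13] S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu, and T. Zhang. Learning sparse low-threshold linear classifiers. *JMLR*, 16:1275–1304, 2015.

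[14] J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 23, 1977.

[15] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.
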